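\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\def\cF{{\mathcal F}}
\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\bR{{\mathbb R}}
\def\bL{{\mathbf L}}
\def\bl{{\mathbf l}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Var{{\mathrm{Var}\,}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On efficient estimation of smooth functionals\\ of a signal with many change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{0.85\textwidth}{\small
A step signal with at most $K$ unknown, individually detectable change-points is observed in Gaussian white noise of level $\eps$. We show that all functionals of smoothness $s$ can be estimated with the Cram\'er--Rao risk of the model with known change-points if and only if $K=o(\min\{\eps^{-3/2},\eps^{-2+2/s}\})$. The bound $\eps^{-3/2}$ is caused by the unknown locations, and no amount of smoothness removes it. Bayesian and maximum likelihood estimates lose efficiency already at $K\asymp\eps^{-1}$. We construct an estimate that is efficient in the whole range, obtain non-asymptotic minimax bounds, and find the minimax rate for every polynomial correlation functional.}
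\end{center}

\section{Introduction}

Suppose that a signal $f$ is observed in Gaussian white noise of known level $\eps$,
\begin{equation}\label{model}
dX(t)=f(t)\,dt+\eps\,dW(t),\quad t\in[0,1].
\end{equation}
The signal is a step function with at most $K$ jumps. Its levels and change-points are unknown, and $K$ may grow as $\eps\to0$. We estimate the value $\cL[f]$ of a smooth functional on $\bL_2[0,1]$, with the risk
$$
R_\eps(\widehat\cL,f)=\E_f(\widehat\cL-\cL[f])^2 .
$$
Our aim is to find how many change-points the signal may have before it begins to matter that their locations are unknown.

The case of one jump is classical. Its location is estimated at the rate $\eps^2$, and the Bayesian estimate is better than the maximum likelihood estimate (MLE); see Ibragimov and Hasminskii \cite{IH} and Rubin and Song \cite{RS}. Enikeeva \cite{En} posed the problem of estimating a smooth functional of such a signal. She found that the two estimates of $\cL[f]$ have the same risk to first order, and this risk coincides with the Cram\'er--Rao bound for a known change-point. For related results on the levels in jump regression see \cite{GHH}. The literature on a growing number of change-points deals mostly with their detection and localization. We refer to Frick, Munk and Sieling \cite{FMS}, Baranowski, Chen and Fryzlewicz \cite{BCF}, and Verzelen et al.\ \cite{VFLR}.

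The general theory of smooth functionals goes back to Ibragimov, Nemirovskii and Khasminskii \cite{INK,Ne}. Koltchinskii and Zhilova \cite{KZ} proved that on a linear space of dimension $K$ the minimax error for functionals of smoothness $s$ has the order
\begin{equation}\label{known}
\eps+(\eps^2K)^{s/2}.
\end{equation}
Koltchinskii and Li \cite{KL} and Chang and Kuchibhotla \cite{CK} extended this rate to much more general models. It applies to step signals with known change-points. A signal with detectable jumps can be recovered in $\bL_2$ with the same accuracy $\eps\sqrt K$ whether or not the change-points are known, so one might expect (\ref{known}) to hold in both cases.

We show that it does not. Unknown locations add the term $\eps^2K^{2/3}$, which is present already for a quadratic functional. Our main result, Theorem~\ref{main}, states that the Cram\'er--Rao bound for known change-points is attainable for all functionals of smoothness $s$ if and only if
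\begin{equation}\label{threshold}
K=o\bigl(\min\{\eps^{-3/2},\ \eps^{-2+2/s}\}\bigr).
\end{equation}
Thus the number of change-points is limited by the power $3/4$ of the equivalent sample size $\eps^{-2}$, and derivatives beyond the fourth do not help. The MLE and Bayesian estimates cannot pass the power $1/2$. To our knowledge, no efficient estimate was available beyond that point.

The exposition goes as follows. Section~2 lists the assumptions and reduces the signal to a sequence of data-dependent linear spaces. The efficient estimate is constructed in Section~3. Section~4 contains the lower bounds and the main theorem. In Section~5 we find the minimax rates for correlation functionals of all orders. Conclusions are drawn in Section~6.

\section{Localization of the change-points}

Let $0=\tau_0<\tau_1<\dots<\tau_{N+1}=1$ and $f(t)=\theta_k$ for $\tau_k\le t<\tau_{k+1}$. For $1\le k\le N$ denote the jump size and the spacing by
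$$
\Delta_k=\theta_k-\theta_{k-1},\qquad d_k=\min\{\tau_k-\tau_{k-1},\ \tau_{k+1}-\tau_k\}.
$$
Put $\lambda=\log(1/\eps)$ and $\delta=\eps\sqrt K$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $\bL_2$. Let $\cF$ be the set of step signals with the following property.

\smallskip
\noindent{\bf Condition F}. $N\le K$, $\max_k|\theta_k|\le1$, and $\Delta_k^2d_k\ge A\eps^2\lambda$ for $1\le k\le N$.
\smallskip

Up to the constant and the form of the logarithm, this is the usual condition under which all change-points can be detected \cite{VFLR}. The numbers $K\ge1$ and $A$ may depend on $\eps$. Throughout the paper we assume that
\begin{equation}\label{standing}
\eps<1/e,\qquad A\ge A_0,\qquad KA\eps^2\lambda\le c_0,
\end{equation}
where $A_0$ is large enough and $c_0<1$ is small enough. Condition~F itself implies $NA\eps^2\lambda\le4$, so the last inequality restricts only a constant. The constants $A_0,c_0,K_0,c,C$ depend only on the smoothness $s$ or, in statements about a polynomial $\varphi$, only on $\varphi$.

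Let $s>1$ and let $m$ be the largest integer smaller than $s$. Multilinear forms are given the operator norm.

\smallskip
\noindent{\bf Condition L}. The functional $\cL$ is $m$ times Fr\'echet differentiable on the ball $\{\|g\|<2\}$, and on this ball
$$
\max_{0\le j\le m}\|\cL^{(j)}[g]\|\le1,\qquad \|\cL^{(m)}[g]-\cL^{(m)}[g']\|\le\|g-g'\|^{s-m}.
$$

The next condition is used only for the exact constant in the risk. It prevents the gradient from concentrating at the change-points.

\smallskip
\noindent{\bf Condition L$'$}. At the true signal, $\|\nabla\cL[f]\|_\infty\le1$.
\smallskip

We use the standard splitting of a Gaussian observation (cf.\ \cite{Ne}). Let $B_1,\dots,B_\nu$ be auxiliary independent Wiener processes with average $\bar B$, and let $\sigma=\eps\sqrt\nu$. The processes $X_i=X+\sigma(B_i-\bar B)$ satisfy
\begin{equation}\label{copies}
dX_i=f\,dt+\sigma\,dW_i,\qquad \E(\sigma W_i\,|\,X)=\eps W,
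\end{equation}
where $W_1,\dots,W_\nu$ are independent Wiener processes. We take $\nu=m+3$, except in Section~5, and $A_0\ge2^{16}\nu$. For an interval $I$ set $\bar X_i(I)=|I|^{-1}\int_IdX_i$ and $\bar f(I)=|I|^{-1}\int_If$.

The first copy isolates the jumps by a version of the narrowest-over-threshold rule of \cite{BCF}. Let $\cI$ consist of the intervals in $[0,1]$ whose length $\rho\ge\eps^2$ is an integer power of two and whose endpoints are multiples of $\rho/2$. Put $z=\sigma\sqrt{12\lambda}$. Call a closed interval $J$ {\it significant} if its halves $J^-,J^+$ belong to $\cI$ and
$$
|\bar X_1(J^+)-\bar X_1(J^-)|>6z\rho^{-1/2},\qquad \rho=|J|/2 .
$$
Go through the significant intervals in the order of increasing length, and retain an interval if it is disjoint from all those retained before. Number the retained intervals $J_1,J_2,\dots$ from left to right. Let $\widehat\theta_k^-$ and $\widehat\theta_k^+$ be the values of $\bar X_1$ on the intervals of length $|J_k|/2$ adjacent to $J_k$ on the left and on the right.

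\begin{lemma}\label{windows}
Let $f\in\cF$. There is an event $\Omega$ determined by $X_1$, with $\P_f(\Omega^c)\le4\eps^4$, on which exactly $N$ intervals are retained and, for all $k$,
$$
\tau_k\in J_k,\qquad |J_k|\le d_k\min\Bigl\{\frac1{10},\frac CA\Bigr\},\qquad
\max\{|\widehat\theta_k^--\theta_{k-1}|,\,|\widehat\theta_k^+-\theta_k|\}\le\frac{|\Delta_k|}4 .
$$
\end{lemma}
{\bf Proof}. Let $\Omega$ be the event that $|\bar X_1(I)-\bar f(I)|\le z|I|^{-1/2}$ for all $I\in\cI$. Since $\cI$ has at most $4\eps^{-2}$ elements, $\P_f(\Omega^c)\le4\eps^{-2}e^{-6\lambda}=4\eps^4$. On $\Omega$ a significant interval satisfies
\begin{equation}\label{sig}
|\bar f(J^+)-\bar f(J^-)|>4z\rho^{-1/2},
\end{equation}
and so it contains a change-point.

Let $\rho_k$ be the power of two with $128z^2\le\Delta_k^2\rho_k<256z^2$. Condition~F gives
$$
\eps^2\le\rho_k\le3072\,\nu d_k/A\le d_k/20 .
$$
Take the interval of length $2\rho_k$ centered at a multiple of $\rho_k/2$ nearest to $\tau_k$. The averages of $f$ over its halves differ by at least $3|\Delta_k|/4>8z\rho_k^{-1/2}$, so it is significant. Hence it meets a retained interval of length at most $2\rho_k$. The latter lies within $4\rho_k$ of $\tau_k$, and therefore the only change-point it contains is $\tau_k$. The retained intervals are disjoint and each contains a change-point, so there are no others.

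Finally, the two intervals adjacent to $J_k$ belong to $\cI$, and $f$ equals $\theta_{k-1}$ and $\theta_k$ on them. The errors of $\widehat\theta_k^\pm$ are at most $z(|J_k|/2)^{-1/2}$, which is less than $|\Delta_k|/4$ by (\ref{sig}).\hfill$\blacksquare$

\medskip
All constructions below are well defined on $\Omega$. If one of them is undefined, the resulting estimate is set to zero.

The second copy refines the locations. Put $\widehat\Delta_k=\widehat\theta_k^+-\widehat\theta_k^-$ and $w_k=\sigma^2/\widehat\Delta_k^2$. Let $\widehat\tau_k$ be the leftmost minimizer over $t\in J_k$ of
\begin{equation}\label{crit}
\mathrm{sign}(\widehat\Delta_k)\Bigl(X_2(t)-\frac{\widehat\theta_k^-+\widehat\theta_k^+}2\,t\Bigr).
\end{equation}
With $\kappa(x)=x/(1-x)$ define the nested grids
$$
G_l=\bigcup_k\bigl\{\widehat\tau_k\pm w_k\kappa(i2^{-l}):\ 0\le i<2^l\bigr\}\cap J_k,\qquad l=0,1,\dots
$$
The mesh grows with the distance from $\widehat\tau_k$, which will keep logarithmic factors out of the risk. On $\Omega$ the grid $G_l$ divides $[0,1]$ into at most $2^{l+1}K$ cells. Let $P_l$ be the orthogonal projection onto the functions that are constant on these cells.

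The third copy gives a preliminary estimate $\widehat f$. On each cell $I$ of $G_0$ it equals $\bar X_3(I)$ truncated to $[-1,1]$.

\begin{lemma}\label{approx}
Let $f\in\cF$. There is a random variable $S\ge\delta$ determined by $X_1,X_2,X_3$, with $\E_fS^p\1_\Omega\le C_p\delta^p$ for every $p>0$, such that on $\Omega$
$$
\|f-\widehat f\|\le S,\qquad \|f-\tilde f_l\|\le S\,2^{-(l+1)/2},\quad l\ge0 .
$$
Here $\tilde f_l$ is obtained from $f$ by moving each $\tau_k$ to a suitable point of $G_l\cap J_k$.
\end{lemma}
{\bf Proof}. Condition on $X_1$ and assume $\Omega$. By Lemma~\ref{windows}, the drift of (\ref{crit}) is at most $-|\Delta_k|/4$ to the left of $\tau_k$ and at least $|\Delta_k|/4$ to the right. Brownian scaling and time inversion give, for a Wiener process $B$,
$$
\P_f\Bigl\{|\widehat\tau_k-\tau_k|\ge\frac{x\sigma^2}{\Delta_k^2}\,\Big|\,X_1\Bigr\}
\le2\P\Bigl\{\sup_{u\ge x}\frac{B(u)}u\ge\frac14\Bigr\}\le2e^{-x/32}.
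$$
Since $1/2\le\widehat\Delta_k/\Delta_k\le3/2$, every moment of $U_k=|\widehat\tau_k-\tau_k|/w_k$ is bounded.

Write $U_k=\kappa(x)$ and round $x$ down to a multiple of $2^{-l}$. This gives a point of $G_l$ between $\widehat\tau_k$ and $\tau_k$. By convexity of $\kappa$, its distance from $\tau_k$ is at most $w_k2^{-l}\kappa'(x)=w_k2^{-l}(1+U_k)^2$. Moving the change-points to these points we get
$$
\|f-\tilde f_l\|^2\le4\sigma^22^{-l}\sum_{k=1}^N(1+U_k)^2 .
$$
Moreover, $\|f-\widehat f\|^2\le\|f-\tilde f_0\|^2+\sigma^2\chi^2$, where, given $X_1$ and $X_2$, the variable $\chi^2$ is chi-square with at most $2K$ degrees of freedom. It remains to put $S^2=\delta^2+\|f-\widehat f\|^2+8\sigma^2\sum_k(1+U_k)^2$ and to apply Minkowski's inequality.\hfill$\blacksquare$

\section{An efficient estimate of $\cL[f]$}

Suppose for a moment that the change-points are known. Let $\psi_f$ be the projection of $\nabla\cL[f]$ onto the functions that are constant on each $[\tau_k,\tau_{k+1})$. Then the Cram\'er--Rao bound for $\cL[f]$ equals $\eps^2v(f)$, where
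$$
v(f)=\|\psi_f\|^2=\sum_{k=0}^N\frac1{\tau_{k+1}-\tau_k}\Bigl(\frac{\partial\cL[f]}{\partial\theta_k}\Bigr)^2\le1 .
$$
For $N=1$ this is the limiting risk in Lemma~3 of \cite{En}. We want to attain it without knowing the $\tau_k$.

As in \cite{INK,KL}, we expand $\cL$ at $\widehat f$ and estimate the multilinear terms from independent copies. Put $h=f-\widehat f$ and
$$
H_i(\psi)=\int_0^1\psi\,dX_{i+3}-\langle\psi,\widehat f\rangle=\langle\psi,h\rangle+\sigma\int_0^1\psi\,dW_{i+3},\qquad i=1,\dots,m .
$$
Let $P_{-1}=0$ and $Q_l=P_l-P_{l-1}$. Since $P_0\widehat f=\widehat f$, Lemma~\ref{approx} shows that on $\Omega$
\begin{equation}\label{decay}
\|h-P_{l-1}h\|\le S2^{-l/2},\qquad \mathrm{rank}\,Q_l\le2^{l+1}K,\qquad l\ge0 .
\end{equation}

Fix $2\le j\le m$ and let $T=\cL^{(j)}[\widehat f]$. By (\ref{decay}), $T[h,\dots,h]$ is the sum of the absolutely convergent series $\sum T[Q_{l_1}h,\dots,Q_{l_j}h]$. Divide each term equally among the positions at which the index is largest. By symmetry of $T$ we may move such a position to the last place and sum over its index. The result is
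$$
T[h,\dots,h]=\sum_{\bl}t_\bl,\qquad t_\bl=T[Q_{l_1}h,\dots,Q_{l_{j-1}}h,\Lambda_\bl h].
$$
Here $\bl=(l_1,\dots,l_{j-1})$, and
$$
a=\max_il_i,\qquad b=\sum_il_i,\qquad \Lambda_\bl=j(\mathrm{Id}-P_a)+\frac{j}{1+\#\{i:l_i=a\}}\,Q_a .
$$
Note that $\|\Lambda_\bl\|\le j$ and $\|\Lambda_\bl h\|\le jS2^{-a/2}$.

Let $y_{i,l}$ be the element of the range of $Q_l$ that represents $H_i$ on this finite-dimensional space. Define $\psi_\bl\in\bL_2$ and the estimate $\widehat T_j$ by
$$
\langle\psi_\bl,g\rangle=T[y_{1,l_1},\dots,y_{j-1,l_{j-1}},\Lambda_\bl g],\qquad
\widehat T_j=\sum_{\bl:\ 2^{a+2b}\le K}H_j(\psi_\bl).
$$
Truncations of this hyperbolic type were used for smooth signals by Kerkyacharian and Picard \cite{KP} and by Robins et al.\ \cite{RLTV}. Below, $\E'$ denotes the expectation given $X_1,X_2,X_3$.

\begin{lemma}\label{multi}
Under Conditions F and L, on $\Omega$,
$$
\bigl(\E'(\widehat T_j-T[h,\dots,h])^2\bigr)^{1/2}\le CS^jK^{-j/(4j-2)} .
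$$
\end{lemma}
{\bf Proof}. By (\ref{decay}), an omitted term satisfies $|t_\bl|\le jS^j2^{-(a+b)/2}$.

Consider a retained term. The vector $y_{i,l}$ equals $Q_lh$ plus $\sigma$ times a standard Gaussian vector in the range of $Q_l$. Hence
$$
\E'\|y_{i,l}\|^2\le S^2+\sigma^22^{l+1}K\le CS^22^l .
$$
We pass from $H_j(\psi_\bl)$ to $t_\bl$ by replacing the $j$ independent arguments by their means, one at a time, starting with $H_j$. Given the remaining arguments, each difference is a centered Gaussian variable. Its standard deviation is at most $C\sigma$ times the product of the norms of the other $j-1$ arguments. Since $\eps\le SK^{-1/2}$, we obtain
$$
\bigl(\E'(H_j(\psi_\bl)-t_\bl)^2\bigr)^{1/2}\le C\eps S^{j-1}2^{b/2}\le CS^jK^{-1/2}2^{b/2}.
$$
By the choice of the truncation, the total error is at most
$$
CS^j\sum_\bl\min\{K^{-1/2}2^{b/2},\ 2^{-(a+b)/2}\}.
$$
Put $d=(j-1)a-b\ge0$. At most $(d+1)^{j-1}$ indices $\bl$ share the values of $a$ and $d$. For fixed $d$, the two expressions under the minimum are geometric progressions in $a$, one increasing and one decreasing. Their product is $K^{-1/2}2^{-a/2}$, and they are equal when $2^{(2j-1)a}=K4^d$. Thus the last sum does not exceed
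$$
C\sum_{d\ge0}(d+1)^{j-1}K^{-1/4}(K4^d)^{-1/(8j-4)}\le CK^{-j/(4j-2)}.\eqno\blacksquare
$$

It remains to estimate the linear term. Let $D_0,\dots,D_N$ be the successive components of $[0,1]\setminus\bigcup_kJ_k$. Let $\Pi$ be the projection that averages a function over each $D_k$ and leaves it unchanged on each $J_k$. Writing $[x]_2$ for the truncation of $x$ to $[-2,2]$, define
\begin{equation}\label{estimate}
\tilde\cL=\cL[\widehat f]+H_1(\Pi\nabla\cL[\widehat f])+\sum_{j=2}^m\frac{\widehat T_j}{j!},\qquad
\widehat\cL_*=\E\bigl([\tilde\cL]_2\,\big|\,X\bigr).
\end{equation}
The last expectation is an integral over the auxiliary processes, so $\widehat\cL_*$ is a non-randomized estimate. Put
$$
\gamma_s=\delta^s+\sum_{2\le j<s}\delta^jK^{-j/(4j-2)} .
$$

\begin{theorem}\label{upper}
Under Conditions F and L, $R_\eps^{1/2}(\widehat\cL_*,f)\le C(\eps+\gamma_s)$. If Condition~L$'$ also holds, then
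\begin{equation}\label{expansion}
\E_f\Bigl(\widehat\cL_*-\cL[f]-\eps\int_0^1\psi_f\,dW\Bigr)^2\le C\Bigl(\gamma_s^2+\frac{\eps^2}A\Bigr).
\end{equation}
\end{theorem}
{\bf Proof}. Let $g=\nabla\cL[f]$, $\zeta=\sigma\int\psi_f\,dW_4$ and $Z=\cL[f]+\zeta$. On $\Omega$ both $f$ and $\widehat f$ are constant on each $D_k$, so $\Pi h=h$ and
$$
H_1(\Pi\nabla\cL[\widehat f])=\langle\nabla\cL[\widehat f],h\rangle+\sigma\int_0^1\Pi\nabla\cL[\widehat f]\,dW_4 .
$$
By Condition~L the remainder in Taylor's formula is at most $S^s$, and $\|\nabla\cL[\widehat f]-g\|\le S^\alpha$ with $\alpha=\min\{1,s-1\}$. Lemma~\ref{multi} now gives, on $\Omega$,
\begin{equation}\label{cond}
\bigl(\E'(\tilde\cL-Z)^2\bigr)^{1/2}\le S^s+C\sum_{j=2}^mS^jK^{-j/(4j-2)}+\sigma S^\alpha+\sigma\|\Pi g-\psi_f\| .
\end{equation}

The last norm is always at most 1. To improve this, note that the step functions with change-points $\tau_k$ lie in the range of $\Pi$. Hence $\psi_f$ is the best approximation of $\Pi g$ among them. One of them coincides with $\Pi g$ on all the $D_k$. Under Condition~L$'$, comparison with this function and Lemma~\ref{windows} yield
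$$
\|\Pi g-\psi_f\|^2\le4\sum_k|J_k|\le C/A .
$$

Since $|\cL[f]|\le1$, we have $|[Z]_2-Z|\le(|\zeta|-1)_+\le\zeta^2$. Therefore
$$
|[\tilde\cL]_2-Z|\le|\tilde\cL-Z|\1_\Omega+4\cdot\1_{\Omega^c}+\zeta^2 .
$$
The last two terms have root mean square at most $C\eps^2$. We bound the first by (\ref{cond}) and Lemma~\ref{approx}, noting that $\eps^2\le\eps\delta^\alpha\le\gamma_s$. Finally, $\E(Z|X)=\cL[f]+\eps\int\psi_f\,dW$ by (\ref{copies}), and Jensen's inequality proves both statements.\hfill$\blacksquare$

\begin{remark}
The estimate does not use $A$, the spacings or the jump sizes. The bound $K$ enters only the truncation in $\widehat T_j$. There it can be replaced by the larger of 1 and the number of retained intervals, because this number equals $N$ on $\Omega$ and $\gamma_s$ increases in $K$.
\end{remark}

\section{The efficiency threshold}

\subsection{Two lower bounds}

The first obstacle is that we cannot decide whether jumps in different parts of the signal are exactly aligned. Cut $f$ into $r$ channels $f_i(t)=f(t+(i-1)/r)$, $0\le t<1/r$. For a polynomial $\varphi$ on $\bR^r$ define the {\it correlation functional}
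\begin{equation}\label{corr}
\cL_\varphi[f]=\int_0^{1/r}\varphi(f_1(t),\dots,f_r(t))\,dt .
\end{equation}
Its {\it order} $q$ is the largest number of distinct variables in a monomial of $\varphi$. Our main example is
\begin{equation}\label{quad}
\cL^\circ[f]=\frac1{16}\int_0^{1/2}\bigl(f(t)-f(t+1/2)\bigr)^2dt .
\end{equation}
It has order 2 and satisfies Condition~L for every $s>1$.

Let $q\ge2$. The numbering of the channels plays no role below, so assume that $\partial_1\cdots\partial_q\varphi\not\equiv0$. We regard $\omega\in\{0,1\}^q$ as a vector in $\bR^r$ by appending zeros, and write $|\omega|=\sum_i\omega_i$. Choose $x\in(-1,1)^r$ and $0<\Delta<1-\max_ix_i$ such that
$$
\beta=\sum_{\omega\in\{0,1\}^q}(-1)^{q-|\omega|}\varphi(x+\Delta\omega)\ne0 .
$$
This is possible because $\beta/\Delta^q\to\partial_1\cdots\partial_q\varphi(x)$ as $\Delta\to0$. For $\cL^\circ$ we take $x=0$ and $\Delta=1/2$.

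Let $K\ge3r$ and put $n=\lfloor K/(3r)\rfloor$, $\ell=1/(rn)$, $w=\eps^2/\Delta^2$. For $u=(u_{ki})\in[0,1]^{n\times q}$ define the signal $f^u$ by
$$
f_i^u(t)=x_i+\Delta\sum_{k=1}^n\1\bigl\{(k-3/4)\ell\le t<(k-1/2)\ell+wu_{ki}\bigr\},\qquad i\le q,
$$
and $f_i^u=x_i$ for $i>q$. By (\ref{standing}), $w\le\ell/4$. The signal has at most $2qn+r\le K$ jumps. Their sizes depend only on $\varphi$, and their spacings are at least $\ell/4$. Thus $f^u\in\cF$.

\begin{lemma}\label{align}
Let $q\ge2$ and $K\ge K_0$. Every estimate $\widehat\cL$ of $\cL_\varphi[f]$ satisfies
$$
\sup_uR_\eps^{1/2}(\widehat\cL,f^u)\ge c\,\eps^2K^{q/(q+1)} .
$$
\end{lemma}
{\bf Proof}. Let $\P_0$ correspond to $u=0$. By Girsanov's theorem, the likelihood ratio of $f^u$ with respect to $\P_0$ is $\prod_{k,i}V_{ki}(u_{ki})$. Under $\P_0$ the $V_{ki}$ are independent copies of the martingale $V(t)=\exp(B(t)-t/2)$, the usual likelihood process of the change-point problem.

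Put $M=\lceil(4n)^{1/(q+1)}\rceil$. We define two priors $\pi_+$ and $\pi_-$, under which the rows $u_k\in[0,1]^q$ are independent. With probability $1/2$ a row is zero. Otherwise it has coordinates $(a+\omega_i)/M$. Here $a$ is uniform on $\{0,\dots,M-1\}$, and $\omega$ is independent of $a$ and uniform on the vectors of $\{0,1\}^q$ with $(-1)^{q-|\omega|}=\pm1$.

The mixture densities $p_\pm$ corresponding to one row satisfy $p_\pm\ge1/2$ and
$$
p_+-p_-=\frac1{2^qM}\sum_{a=0}^{M-1}\prod_{i=1}^q\Bigl(V_{1i}\Bigl(\frac{a+1}M\Bigr)-V_{1i}\Bigl(\frac aM\Bigr)\Bigr).
$$
The increments of $V$ are orthogonal, with variances $e^{(a+1)/M}-e^{a/M}\le e/M$. Hence
$$
\E_0\frac{(p_+-p_-)^2}{p_+}\le\frac2{4^qM}\Bigl(\frac eM\Bigr)^q\le\frac2{M^{q+1}}\le\frac1{2n}.
$$
The $\chi^2$-divergence between the full mixtures is therefore at most $e^{1/2}-1<1$, and their total variation distance is at most $1/2$.

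On the other hand, $\cL_\varphi[f^u]=\mathrm{const}+w\sum_kF(u_k)$, where $F$ is the bounded function
$$
F(u_k)=\int_0^1\varphi\bigl(x+\Delta(\1\{t<u_{ki}\})_{i\le q}\bigr)\,dt .
$$
For the row given by $(a,\omega)$, only the cell $[a/M,(a+1)/M)$ contributes a term that depends on $\omega$. This term is $\varphi(x+\Delta\omega)/M$. So the prior means $\mu_\pm$ of the functional differ by
$$
\Gamma=|\mu_+-\mu_-|=\frac{wn|\beta|}{2^qM}\ge c\,\eps^2n^{q/(q+1)},
$$
while its prior standard deviations are at most $C\eps^2\sqrt n$.

Consider the test that chooses the mean nearest to $\widehat\cL$. It errs with probability at least $1/4$ under one of the mixtures, and under that mixture $\E(\widehat\cL-\mu_\pm)^2\ge\Gamma^2/16$. Thus $\sup_uR_\eps^{1/2}\ge\Gamma/4-C\eps^2\sqrt n$. Since $q/(q+1)>1/2$, the lemma follows.\hfill$\blacksquare$

\medskip
The second obstacle comes from the levels. Part (a) of the next lemma is the lower bound of \cite{KZ}, whose idea goes back to \cite{Ne}. We give a proof because we need the gradient to vanish at the least favorable signals.

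For part (b), let $\mu_X$ be a data-dependent probability measure on the closed unit ball of $\bL_2$, and put
\begin{equation}\label{plug}
\widehat\cL_\mu=\int\cL[g]\,\mu_X(dg).
\end{equation}
This covers the MLE over $\cF$, where $\mu_X$ is a point mass. It also covers the Bayesian estimate for any prior on $\cF$ chosen independently of the functional.

\begin{lemma}\label{levels}
Let $K\ge20$. There are signals $g_1,\dots,g_n\in\cF$ with the following properties.
\begin{enumerate}[(a)]
\item Some functional satisfying Condition~L has zero gradient at all the $g_i$, and each of its estimates has $\max_iR_\eps^{1/2}(\widehat\cL,g_i)\ge c\delta^s$.
\item For every $\mu_X$ there is $i$ such that $R_\eps^{1/2}(\widehat\cL_\mu,g_i)\ge c\delta^2$ for the functional $\cL[g]=\|g-g_i\|^2/16$.
\end{enumerate}
\end{lemma}
{\bf Proof}. Take $K+1$ intervals of equal length with levels $(-1)^k/2+\omega_k\eps\sqrt{K+1}/10$, where $\omega\in\{0,1\}^{K+1}$. These signals belong to $\cF$ by (\ref{standing}). The Varshamov--Gilbert bound \cite{Ts} provides $n\ge2^{(K+1)/8}$ vectors $\omega$ at pairwise Hamming distances at least $(K+1)/8$. The corresponding signals $g_i$ are at least $\delta/30$ apart, and their Kullback divergences are at most $(K+1)/200$. By Fano's inequality, any rule, possibly randomized, identifies a uniformly distributed index $i$ with probability at most
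\begin{equation}\label{fano}
\frac{(K+1)/200+\log2}{\log n}\le\frac12 .
\end{equation}

(a) Fix a smooth function $\phi$ that equals 1 near zero and vanishes on $[1,\infty)$. For $\rho=\delta/100$ and $\xi\in\{-1,1\}^n$ put
$$
\cL_\xi[g]=c\rho^s\sum_i\xi_i\,\phi(\|g-g_i\|^2/\rho^2).
$$
The summands have disjoint supports, and $\|\cL_\xi^{(j)}\|\le Cc\rho^{s-j}$ for $j\le m+1$. This implies Condition~L if $c$ is small. The gradient vanishes at each $g_i$. Let $p_i$ be the posterior probabilities under the uniform prior; they do not depend on $\xi$. The Bayes risk for $\cL_\xi$ is $c^2\rho^{2s}\E\{1-(\sum_ip_i\xi_i)^2\}$. Its average over $\xi$ equals
$$
c^2\rho^{2s}\Bigl(1-\E\sum_ip_i^2\Bigr)\ge c^2\rho^{2s}\bigl(1-\E\max_ip_i\bigr)\ge c^2\rho^{2s}/2
$$
by (\ref{fano}). Hence one of the functionals $\cL_\xi$ has the required property.

(b) Draw $g$ from $\mu_X$ and choose the nearest $g_i$. By (\ref{fano}), there is $i$ such that $\|g-g_i\|\ge\delta/60$ with $\P_{g_i}$-probability at least $1/2$. Then $\E_{g_i}\widehat\cL_\mu\ge c\delta^2$, whereas $\cL[g_i]=0$.\hfill$\blacksquare$

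\subsection{The main result}

Define the minimax error and the minimax excess over the Cram\'er--Rao bound by
$$
\mathcal R_\eps=\sup_\cL\,\inf_{\widehat\cL}\,\sup_{f\in\cF}R_\eps^{1/2}(\widehat\cL,f),\qquad
\mathcal E_\eps=\sup_\cL\,\inf_{\widehat\cL}\,\sup_{f\in\cF'}\bigl(\eps^{-2}R_\eps(\widehat\cL,f)-v(f)\bigr)_+ .
$$
Here $\cL$ runs over the functionals satisfying Condition~L, and $\cF'$ is the set of $f\in\cF$ at which Condition~L$'$ holds. The supremum over an empty set is zero.

\begin{theorem}\label{main}
Let $s>1$ and assume (\ref{standing}).
\begin{enumerate}[(a)]
\item Let $A\to\infty$, however slowly, as $\eps\to0$. Then $\mathcal E_\eps\to0$ if and only if
$$
K=o\bigl(\min\{\eps^{-3/2},\ \eps^{-2+2/s}\}\bigr).
$$
In this case the estimate (\ref{estimate}) satisfies $R_\eps(\widehat\cL_*,f)=\eps^2(v(f)+o(1))$ uniformly in $\cL$ and $f\in\cF'$.
\item If $s\le12$ or $K\le\eps^{-15/8}$, then
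$$
\mathcal R_\eps\asymp\eps+\eps^2K^{2/3}+(\eps^2K)^{s/2}.
$$
The lower bound holds for all $s$ and $K$.
\item For estimates of the form (\ref{plug}), the relation $R_\eps(\widehat\cL_\mu,f)\le\eps^2(v(f)+o(1))$ can hold uniformly in $\cL$ and $f\in\cF'$ only if $K=o(\eps^{-1})$.
\end{enumerate}
\end{theorem}
{\bf Proof}. We begin with (b). For $j\ge3$,
$$
\frac{\delta^jK^{-j/(4j-2)}}{\delta^2K^{-1/3}}=\bigl(\delta K^{1/(12j-6)}\bigr)^{j-2}.
$$
If $K\le\eps^{-15/8}$, that is, $\delta\le K^{-1/30}$, this ratio is at most 1. Otherwise $K^{-1}<\delta^{30}$, and $\delta^jK^{-j/(4j-2)}\le\delta^{j+15j/(2j-1)}\le\delta^{12}$ for all $j\ge3$. So under either assumption of (b),
\begin{equation}\label{three}
\gamma_s\le C(\eps^2K^{2/3}+\delta^s),
\end{equation}
and the upper bound follows from Theorem~\ref{upper}. The lower bound $c\eps$ follows from the two signals $f\equiv0$ and $f\equiv\eps$ and the functional $\frac12\int f$. It dominates the other terms when $K$ is bounded. For large $K$ apply Lemma~\ref{align} to $\cL^\circ$, and use Lemma~\ref{levels}(a).

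(a) If (\ref{threshold}) holds, then $\gamma_s=o(\eps)$ by (\ref{three}), and (\ref{expansion}) gives the stated risk. If (\ref{threshold}) fails, then along a sequence $\eps\to0$ either $\delta^s\ge c\eps$ or $\eps^2K^{2/3}\ge c\eps$. In both cases $K\to\infty$.

In the first case Lemma~\ref{levels}(a) gives a risk of at least $c\eps^2$ at signals with $v(f)=0$. In the second case take $\cL^\circ$, which satisfies Condition~L$'$ at every $f\in\cF$. By (\ref{standing}),
$$
v(f^u)\le\|\nabla\cL^\circ[f^u]\|^2\le\|f^u_1-f^u_2\|^2\le\delta^2\to0,
$$
while Lemma~\ref{align} gives a risk of at least $c\eps^2$. Thus $\mathcal E_\eps\not\to0$.

(c) The functional in Lemma~\ref{levels}(b) satisfies Condition~L and has zero gradient at $g_i$. Hence the stated relation requires $\delta^2=o(\eps)$.\hfill$\blacksquare$

\begin{remark}
The two classical estimates also fail for a fixed functional when the levels are known. In the family $f^u$ we have $\cL^\circ[f^u]=\frac{\eps^2}{16}\sum_k|u_{k1}-u_{k2}|$. Let all the $u_{ki}$ equal $1/2$, so that the functional vanishes. Both the MLE in this family and the Bayesian estimate with the uniform prior equal $\eps^2$ times a sum of $n$ i.i.d.\ variables. These variables have a positive mean that does not depend on $\eps$. The bias therefore has the order $\eps^2K$.
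\end{remark}

\section{Estimation of correlation functionals}

\subsection{Overview}

For smooth signals, the passage from the parametric rate to a slower one was found for quadratic functionals by Bickel and Ritov \cite{BR} and by Donoho and Nussbaum \cite{DN}. The term $\eps^2K^{2/3}$ reflects the same balance of bias and variance, applied to the local spaces of Lemma~\ref{approx}. Quadratic functionals of sparse vectors were studied by Cai and Low \cite{CL} and by Collier, Comminges and Tsybakov \cite{CCT}. There the difficulty comes from coordinates that cannot be detected, whereas here every jump is detected. The closest analogue of Lemma~\ref{align} known to us is testing the equality of two unknown discrete distributions \cite{BFRSW,Va}. That problem also has the exponent $2/3$, and its lower bound also uses a component common to both hypotheses.

We now find the minimax rate for each functional (\ref{corr}) separately. These functionals include the moments $\int f^p$ and the cross-correlations of any number of channels. If the degree of $\varphi$ exceeds 2, they are not smooth on $\bL_2$, so Theorem~\ref{upper} does not apply. It turns out that the rate depends on the order and not on the degree.

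\subsection{The minimax rate}

In this section $\nu=2q+3$. We first show that, after localization, any power of $f$ can be observed about as precisely as $f$ itself.

\begin{lemma}\label{powers}
Let $f\in\cF$ and let $p\ge1$ be an integer. From two further copies $X'$ and $X''$ one can construct statistics $\Xi(\psi)$, linear in $\psi\in\bL_2$, such that on $\Omega$, given $X_1,X_2,X_3$,
$$
\E'\Xi(\psi)=\int_0^1\psi f^p\,dt,\qquad \Var\Xi(\psi)\le C_p\,\eps^2\|\psi\|^2 .
$$
\end{lemma}
{\bf Proof}. On $J_k$ the signal takes only two values. Hence $f^p=\alpha_k+\beta_kf$ there, where
$$
\beta_k=\frac{\theta_k^p-\theta_{k-1}^p}{\theta_k-\theta_{k-1}},\qquad\alpha_k=\theta_k^p-\beta_k\theta_k
$$
are polynomials in $\theta_{k-1}$ and $\theta_k$. The averages $\bar X'(D_k)$ are independent and Gaussian, with means $\theta_k$ and variances $\sigma^2/|D_k|$. By Lemma~\ref{windows} and (\ref{standing}) these variances are at most 1, and $|J_k|\le\min\{|D_{k-1}|,|D_k|\}$.

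Hermite polynomials in these averages give unbiased estimates $\widehat{\theta_k^p}$, $\widehat\alpha_k$, $\widehat\beta_k$ with bounded second moments. The variance of the first is at most $C_p\eps^2/|D_k|$, and those of the other two are at most $C_p\eps^2/|J_k|$. Put
$$
\Xi(\psi)=\sum_{k=0}^N\widehat{\theta_k^p}\int_{D_k}\psi\,dt+\sum_{k=1}^N\Bigl(\widehat\alpha_k\int_{J_k}\psi\,dt+\widehat\beta_k\int_{J_k}\psi\,dX''\Bigr).
$$
This statistic has the required mean. By the Cauchy--Schwarz inequality, the summand attached to an interval $I$ has variance at most $C_p\eps^2\int_I\psi^2$. Each summand is correlated with at most four others, which proves the bound.\hfill$\blacksquare$

\begin{theorem}\label{poly}
Let $\varphi$ be a polynomial on $\bR^r$ of order $q\ge1$. Let $K\ge r$ and assume (\ref{standing}). Then for the functional $\cL_\varphi$
$$
\inf_{\widehat\cL}\,\sup_{f\in\cF}R_\eps^{1/2}(\widehat\cL,f)\asymp\eps+\eps^2K^{q/(q+1)} .
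$$
In particular, the rate $\eps$ is attainable if and only if $K=O(\eps^{-1-1/q})$.
\end{theorem}
{\bf Proof}. Choose $x\in(-1,1)^r$ with distinct coordinates and $\nabla\varphi(x)\ne0$. Compare the signal with constant channels $x_i$ with the one obtained by moving $x$ a distance $\eps$ along the gradient. The two-point argument gives the lower bound $c\eps$. This bound dominates the second term if $q=1$ or $K<K_0$. In the other cases use Lemma~\ref{align}.

For the upper bound it is enough to treat one monomial, since the rate increases with $q$. So let the functional be $\int_0^{1/r}g_1\cdots g_q\,dt$, where $g_i=f_i^{p_i}$. Choose $l$ with $2^l\le K^{1/(q+1)}<2^{l+1}$. Divide $[0,1/r)$ into $\lceil2^l\eps^{-2}\rceil$ cells of equal length $\eta$. Keep only the endpoints of those cells that contain a point of $G_l$ modulo $1/r$. On $\Omega$ we obtain a partition of $[0,1/r)$ into at most $CK2^l$ intervals $I$, each of length at least $\eta\asymp\eps^22^{-l}$.

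Let $P$ be the operator of averaging over this partition. Each channel of $\tilde f_l$ is constant on all the intervals $I$, except for at most $N$ intervals of length $\eta$. By Lemma~\ref{approx},
\begin{equation}\label{resid}
\|g_i-Pg_i\|^2\le C(\|f-\tilde f_l\|^2+N\eta)\le CS^22^{-l}.
\end{equation}

Apply Lemma~\ref{powers} to the indicators of the intervals $I+(i-1)/r$, with a separate pair of copies for each $i$. This gives statistics
$$
\widehat g_i(I)=\bar g_i(I)+|I|^{-1/2}\zeta_{iI}.
$$
Given $X_1,X_2,X_3$, the vectors $(\zeta_{iI})_I$, $i=1,\dots,q$, are independent and centered, and their covariance matrices have norms at most $C\eps^2$. Our estimate is
$$
\tilde\cL=\sum_I|I|\,\widehat g_1(I)\cdots\widehat g_q(I).
$$

Its conditional mean is $\int\prod_iPg_i$. To bound the bias, expand $\int\prod_i(Pg_i+(g_i-Pg_i))$. The terms with exactly one factor $g_i-Pg_i$ vanish. Since $|g_i|\le1$, the terms with at least two such factors are bounded by $CS^22^{-l}$ in view of (\ref{resid}).

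The random part of $\tilde\cL$ is a sum over nonempty sets $E\subset\{1,\dots,q\}$ of the terms
$$
\sum_Ic_{E,I}\,|I|^{1-j/2}\prod_{i\in E}\zeta_{iI},\qquad j=\#E,\quad|c_{E,I}|\le1 .
$$
The covariance matrix of $(\prod_{i\in E}\zeta_{iI})_I$ is a principal submatrix of the tensor product of $j$ covariance matrices. Its norm is therefore at most $C\eps^{2j}$, and the variance of the term is at most $C\eps^{2j}\sum_I|I|^{2-j}$. This is at most $C\eps^2$ for $j=1$, and at most $C\eps^4K2^{l(j-1)}$ for $j\ge2$.

Truncate $\tilde\cL$ to $[-1,1]$, so that $\Omega^c$ contributes at most $C\eps^4$ to the risk. By Lemma~\ref{approx}, the root of the total risk is at most
$$
C\bigl(\eps+\eps^2K2^{-l}+\eps^2K^{1/2}2^{l(q-1)/2}\bigr)\le C\bigl(\eps+\eps^2K^{q/(q+1)}\bigr).\eqno\blacksquare
$$

\section{Conclusions}

For functionals of smoothness $s\ge4$ and for correlation functionals, our results give the following picture.
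\begin{enumerate}
\item[(a)] {\bf Efficient range, $K=o(\eps^{-3/2})$}.\\
The unknown locations cost nothing to first order. By (\ref{expansion}), the error of $\widehat\cL_*$ differs by $o(\eps)$ from a centered Gaussian variable with variance $\eps^2v(f)$. Once $K$ reaches the order $\eps^{-1}$, neither of the two estimates compared in \cite{En} retains this property for all functionals.
\item[(b)] {\bf Beyond the threshold, $K\gg\eps^{-3/2}$}.\\
Every change-point is still detected and is located as precisely as a single one. Nevertheless, the quadratic functional (\ref{quad}) cannot be estimated at the rate $\eps$.
\item[(c)] {\bf Dependence on the functional}.\\
The moments $\int f^p$ have order 1 and keep the rate $\eps$ in the whole range (\ref{standing}). For a correlation of $q$ channels the critical number of change-points is $\eps^{-1-1/q}$. Its exponent approaches that of the classical estimates as $q\to\infty$.
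\end{enumerate}

Two limitations should be noted. First, when both $s>12$ and $K>\eps^{-15/8}$, our upper and lower bounds for $\mathcal R_\eps$ need not match, and we have not determined the rate. This zone lies beyond the efficiency threshold. Second, Lemma~\ref{align} moves the change-points by amounts of order $\eps^2K^{-1/(q+1)}$. It does not apply to a sequence model in which they are confined to a grid of mesh $\eps^2$.

\begin{thebibliography}{99}
\small
\bibitem{BCF} R.~Baranowski, Y.~Chen and P.~Fryzlewicz, Narrowest-over-threshold detection of multiple change points and change-point-like features, {\it J. Roy. Statist. Soc. B} {\bf 81} (2019).
\bibitem{BFRSW} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D.~Smith and P.~White, Testing closeness of discrete distributions, {\it J. ACM} {\bf 60} (2013).
\bibitem{BR} P.~J.~Bickel and Y.~Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, {\it Sankhy\=a A} {\bf 50} (1988).
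\bibitem{CL} T.~T.~Cai and M.~G.~Low, Nonquadratic estimators of a quadratic functional, {\it Ann. Statist.} {\bf 33} (2005).
\bibitem{CK} W.~Chang and A.~K.~Kuchibhotla, Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.
\bibitem{CCT} O.~Collier, L.~Comminges and A.~B.~Tsybakov, Minimax estimation of linear and quadratic functionals on sparsity classes, {\it Ann. Statist.} {\bf 45} (2017).
\bibitem{DN} D.~L.~Donoho and M.~Nussbaum, Minimax quadratic estimation of a quadratic functional, {\it J. Complexity} {\bf 6} (1990).
\bibitem{En} F.~Enikeeva, On two estimates related to the change-point problem, arXiv:1112.3729.
\bibitem{FMS} K.~Frick, A.~Munk and H.~Sieling, Multiscale change point inference, {\it J. Roy. Statist. Soc. B} {\bf 76} (2014).
\bibitem{GHH} S.~Gr{\o}nneberg, G.~Hermansen and N.~L.~Hjort, Estimation, inference and model selection for jump regression models, arXiv:2602.21663.
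\bibitem{IH} I.~A.~Ibragimov and R.~Z.~Hasminskii, {\it Statistical Estimation: Asymptotic Theory}, Springer, 1981.
\bibitem{INK} I.~A.~Ibragimov, A.~S.~Nemirovskii and R.~Z.~Khasminskii, Some problems on nonparametric estimation in Gaussian white noise, {\it Theory Probab. Appl.} {\bf 31} (1986).
\bibitem{KP} G.~Kerkyacharian and D.~Picard, Estimating nonquadratic functionals of a density using Haar wavelets, {\it Ann. Statist.} {\bf 24} (1996).
\bibitem{KL} V.~Koltchinskii and M.~Li, Functional estimation in high-dimensional and infinite-dimensional models, arXiv:2310.16129.
\bibitem{KZ} V.~Koltchinskii and M.~Zhilova, Efficient estimation of smooth functionals in Gaussian shift models, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 57} (2021).
\bibitem{Ne} A.~Nemirovski, Topics in non-parametric statistics, in {\it Lecture Notes in Math.} {\bf 1738}, Springer, 2000.
\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, {\it IMS Collections} {\bf 2} (2008).
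\bibitem{RS} H.~Rubin and K.-S.~Song, Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise, {\it Ann. Statist.} {\bf 23} (1995).
\bibitem{Ts} A.~B.~Tsybakov, {\it Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Va} P.~Valiant, Testing symmetric properties of distributions, {\it SIAM J. Comput.} {\bf 40} (2011).
\bibitem{VFLR} N.~Verzelen, M.~Fromont, M.~Lerasle and P.~Reynaud-Bouret, Optimal change-point detection and localization, {\it Ann. Statist.} {\bf 51} (2023).
\end{thebibliography}

\end{document}
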